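\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{scheme}{Scheme}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Lists that do not betray each other:\\ Perfect symbol secrecy across blocks\\ for known ergodic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list-source code maps a block of $n$ symbols to a codeword that narrows the
block down to a list. Calmon \textit{et al.} showed that, for uniform memoryless
sources, the codeword can be independent of every small set of symbols. They also
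observed that correlation between blocks undermines such guarantees. We restore
the guarantee for every stationary ergodic source with known law on $q$ letters.
Let $h$ be the entropy rate, $H_q$ the $q$-ary entropy function, $0<\mu<1-1/q$ and
$H_q(\mu)<L<h/\log q$. Then there is a deterministic keyless encoder, of the
optimal rate $h-L\log q$, whose codewords are exactly independent and uniform. The
entire infinite sequence of codewords is exactly independent of any $\mu n$ source
symbols, wherever they lie. Each codeword alone yields $q^{n(L+o(1))}$ candidates
for its block, with vanishing error averaged over the blocks. The encoder is not
explicit, and it reads the whole source sequence. We show that for some sources no
bounded window suffices, and that for some sources the limit on the total number
of hidden symbols cannot be replaced by a limit per block.
\end{abstract}

\section{Introduction}

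A key with less entropy than the message cannot hide the whole message
\cite{shannon}. It can still hide every small part of it. Calmon, M\'edard, Zeger,
Barros, Christiansen and Duffy \cite{lists} made this precise through
\textit{list-source codes} and \textit{symbol secrecy}. The transmitter publishes
a codeword that confines a block of $n$ symbols to a list, and spends key only on
the position of the block in that list. For a uniform memoryless source, the
syndrome of an MDS code leaves $q^{\mu n}$ candidates and is independent of any
$\mu n$ symbols.

Real content has memory and is decoded one block at a time. Section V of
\cite{lists} identifies the resulting difficulty. Codewords of different blocks
are correlated, and each carries information about symbols outside its own block.
A guarantee for one block then says little about an eavesdropper who collects all
the codewords. Longer blocks and overlapping windows are suggested there as ways
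to weaken the effect, without a secrecy guarantee.

We show that the effect can be removed exactly, for every finite-alphabet
stationary ergodic source whose law is known. No mixing or finite-memory
assumption is needed. Our codewords form a sequence of fair coin flips that is
independent of any $\mu n$ symbols of the infinite stream. Each block is list
decoded from its own codeword, at the optimal rate and with vanishing average
error. For $\mu<1-1/q$, the list size can be $q^{n(L+o(1))}$ for any $L$ between
$H_q(\mu)$ and $h/\log q$. This is the tradeoff that codes on the
Gilbert--Varshamov bound give for a single uniform block.

The obstacle is that one block has $q^n$ values, while its codeword must satisfy
infinitely many linear constraints. Counting dimensions within a block is
therefore of no use. We prove a dichotomy instead. Either a random hash of the
block can be made exactly secret by a small change, or low-degree polynomials in
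the source symbols detect the value of the block. By stationarity, if the second
case were frequent, the source could be compressed below its entropy rate.

The result has two restrictions, and we prove that neither can be dropped in
general. The encoder reads the whole stream, and $\mu n$ bounds the total number
of symbols that are hidden jointly. The first restriction suits the caching
application of \cite{lists}, where the server holds the complete content and the
client decodes it piece by piece. Our theorem proves existence and gives no
efficient algorithm.

\subsection{Related work}

The extended version \cite{hiding} of \cite{lists} also studies the secrecy of
functions of the plaintext. Its construction with absolute symbol secrecy is again
for uniform memoryless sources. In that case the problem is closely tied to
orthogonal arrays \cite{rao} and resilient functions \cite{chor}.

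The closest work for general distributions is that of Rassouli, Rosas and
G\"und\"uz \cite{sample}, who disclose information that is independent of each
entry of a finite dataset. They bound the undisclosed entropy by the logarithm of
the rank of the constraints. Applied to subsets of one isolated block, their
argument gives a randomized encoder with the list exponent $H_q(\mu)$. Applied to
many blocks at once, it gives no way of decoding them separately. Independence
from subsets is also used in private computation \cite{subset}. For Markov
sources, recent work treats perfect privacy of the initial state \cite{ye} and
privacy of local decoding \cite{chandar}. Exactly independent outputs can be drawn
from Markov sources \cite{elias} and, with an infinite window, from every ergodic
source of positive entropy \cite{sinai}. These two results do not make the output
independent of source symbols.

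Our proof borrows several ideas. Multiplying low-degree approximations to
contradict a dimension count is Smolensky's method \cite{smolensky}, and our rank
estimate is of the kind surveyed in \cite{alon}. Closeness to a bounded function
orthogonal to low-degree polynomials is the approximate resilience of
\cite{resilience}. We find such a function by a smoothed form of the Gaussian
projection used in discrepancy theory \cite{rothvoss}, and we analyze it with
Stein's identity \cite{stein}. Randomization is removed as in the extreme-point
proofs of Lyapunov's theorem \cite{lindenstrauss,kingman}. The example in Section
\ref{sec:every} is inspired by bilaterally deterministic processes \cite{ow}.

\subsection{Communication and threat model}

Alice holds the output $X=(X_1,X_2,\dots)$ of a stationary ergodic source with law
$P$, alphabet $\calX$ of size $q\geq2$ and entropy rate $h$. Logarithms are to
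base $2$. The $k$th block is $\bX_k=(X_{(k-1)n+1},\dots,X_{kn})$, and
$X^{(\calJ)}$ denotes the symbols with indices in $\calJ$.

Alice publishes one codeword $Y_k$ per block. Bob must find a list containing
$\bX_k$ from $Y_k$ alone. Eve knows $P$ and the code, sees all of
$Y=(Y_1,Y_2,\dots)$ and has unlimited computing power. We address two questions
about this model.

\subsubsection{What can be hidden across blocks}
Section \ref{sec:limits} states the main theorem. Section \ref{sec:design} builds
the code, and Section \ref{sec:analysis} proves its properties.

\subsubsection{What memory rules out}
Section \ref{sec:window} treats encoders with a bounded window, and Section
\ref{sec:every} treats secrets that meet arbitrarily many blocks.

Section \ref{sec:applications} turns the code into a cipher, and Section
\ref{sec:conc} concludes.

\section{List decoding a stream: Fundamental limits}
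\label{sec:limits}

We use ergodicity only through the Shannon--McMillan theorem \cite{cover}. It
provides sets $\calT_n\subseteq\calX^n$ with
\begin{equation}
\label{eq:aep}
 \Pr[\bX_1\in\calT_n]\to1,\qquad \tfrac1n\log|\calT_n|\to h.
\end{equation}
It also implies that, for fixed $\kappa<h$, the largest probability of a set of at
most $2^{n\kappa}$ blocks tends to $0$.

Let $H_q(\mu)=\mu\log_q(q-1)-\mu\log_q\mu-(1-\mu)\log_q(1-\mu)$. For
$\mu\leq1-1/q$,
\begin{equation}
\label{eq:ball}
 \sum_{i\leq\mu s}\binom si(q-1)^i\leq q^{sH_q(\mu)},
\end{equation}
and the exponent is tight as $s\to\infty$.

\begin{defn}
An $(r,\ell,n)$ \textit{stream code} consists of measurable functions
$Y_k=f_k(X)\in\{\pm1\}^r$, $k\geq1$, and list decoders $g_k$ that assign to each
element of $\{\pm1\}^r$ a subset of $\calX^n$ of size at most $\ell$. Its
\textit{error} is
\[
 \sup_{N\geq1}\frac1N\sum_{k=1}^N\Pr[\bX_k\notin g_k(Y_k)].
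\]
The code \textit{hides $t$ symbols} if $Y$ is independent of $X^{(\calJ)}$ for
every set $\calJ$ of at most $t$ positive integers.
\end{defn}

\begin{defn}
The triple $(R,L,\mu)$ is \textit{achievable} if, for all large $n$, there are
$(r_n,\ell_n,n)$ stream codes that hide $\lfloor\mu n\rfloor$ symbols, with
$r_n/n\to R$, $\frac1n\log_q\ell_n\to L$ and error tending to $0$.
\end{defn}

Restricting $Y$ to one codeword and $\calJ$ to its block recovers the absolute
symbol secrecy of \cite{lists}. The known single-block converses therefore apply.

\begin{prop}
\label{prop:converse}
Every achievable triple satisfies $R\geq h-L\log q$. If the source is uniform and
memoryless and $\mu\leq1$, it also satisfies $L\geq H_q(\mu/2)$.
\end{prop}

\begin{proof}
The lists of $g_1$ cover at most $2^{r_n}\ell_n$ blocks, whose total probability
tends to $1$. This gives the first claim, as in \cite{lists}.

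The second is Rao's argument \cite{rao}. Identify $\calX$ with $\mathbb Z_q$, and
let $\chi$ range over the $D$ characters of $\mathbb Z_q^n$ that involve at most
$\lfloor\mu n\rfloor/2$ coordinates. For fixed $a$, secrecy shows that
$|\sum_\chi\chi(\bX_1-a)|^2$ has conditional mean $D$ given $Y_1$. It equals $D^2$
when $\bX_1=a$, so $\Pr[\bX_1=a\mid Y_1]\leq1/D$. Hence $\ell_n\geq(1-o(1))D$.
\end{proof}

\begin{thm}
\label{thm:main}
Fix a stationary ergodic source on $q$ letters with entropy rate $h$. If
$0<\mu<1-1/q$ and
\[
 H_q(\mu)<L<h/\log q,
\]
then $(h-L\log q,\,L,\,\mu)$ is achievable. Moreover, the codes can be chosen so
that the bits of $Y$ are independent and uniform.
\end{thm}

\begin{remark}
The rate is optimal by Proposition \ref{prop:converse}. For the uniform memoryless
source, the same proposition shows that the condition on $L$ is optimal within a
factor of two, since $H_q(\mu)\leq2H_q(\mu/2)$. Also $H_q(\mu)\leq\mu+1/\log q$,
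so for large alphabets the condition approaches the MDS value $L=\mu$ of
\cite{lists}. The next two sections prove the theorem.
\end{remark}

\section{Code design}
\label{sec:design}

\subsection{Bounded windows}
\label{sec:window}

The natural approach is to compute each codeword from a fixed number of
neighboring blocks. For general sources, this fails to hide even one symbol.

\begin{prop}
\label{prop:window}
There is a stationary ergodic source on $\{\pm1\}$, with $h>0.99$, that has the
following property for every $m$. If $Z$ is generated from $X_1,\dots,X_m$ and
private randomness, and $Z$ is independent of $X_i$ for each $i>m$, then $Z$ is
independent of $X$.
\end{prop}

\begin{proof}
We index the source by $\mathbb Z$ and write $\chi_S=\prod_{s\in S}X_s$. Enumerate
the nonempty finite sets of nonpositive integers as $S_1,S_2,\dots$. Recursively,
let $w_j$ be the largest absolute value in $A_1\cup\dots\cup A_{j-1}$, with
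$w_1=0$. Choose an integer $d_j>(2j+1)w_j$, and put $A_j=S_j-d_j$. With
$\epsilon_j=10^{-j}$, prescribe
\[
 \EE[X_i\mid X_{i-1},X_{i-2},\dots]=\sum_{l\geq1}\epsilon_l\,\chi_{A_l+i}.
\]
The transition probabilities are continuous in the past and lie in $[4/9,5/9]$. A
stationary law with continuous prescribed transition probabilities exists
\cite{keane}. Almost every ergodic component has the same transition
probabilities, and we take one such component. Then $h\geq H_2(4/9)>0.99$.

Shift time so that $Z$ is generated from symbols with nonpositive indices. For an
event $C$ determined by $Z$, put $f=\Pr[C\mid X]-\Pr[C]$ and $c(S)=\EE[f\chi_S]$.
Let $c^*$ be the supremum of $|c(S)|$ over finite sets $S$. It suffices to show
that $c^*=0$, because the $\chi_S$ span a dense subspace of $L^2$. We have
$c(\varnothing)=0$, and if $i=\max S>0$, then
\begin{equation}
\label{eq:recursion}
 c(S)=\sum_l\epsilon_l\,c\big((S\setminus\{i\})\triangle(A_l+i)\big).
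\end{equation}
In particular $|c(S)|\leq c^*/9$ for such $S$. So if $c^*>0$, there is a $j$ with
$|c(S_j)|>c^*/2$.

If all elements of $S$ exceed $\rho w_j$, where $\rho\geq0$ is an integer, then
\[
 |c(S)|\leq c^*\big(9^{-\rho}+\tfrac54\epsilon_j\big).
\]
This follows by induction on $\rho$. In \eqref{eq:recursion}, the terms with $l<j$
have total weight at most $1/9$ and satisfy the hypothesis for $\rho-1$. The other
terms have total weight $10\epsilon_j/9$.

Now apply \eqref{eq:recursion} to $S=\{d_j\}$. The term $l=j$ is
$\epsilon_jc(S_j)$. The terms with $l>j$ contribute at most $c^*\epsilon_j/9$ in
absolute value. Those with $l<j$ contribute at most $c^*\epsilon_j/4$, by the last
bound with $\rho=2j$. Since $1/9+1/4<1/2$, we get $c(\{d_j\})\neq0$. This
contradicts the independence of $Z$ and $X_{d_j}$.
\end{proof}

\subsection{Polynomials and detectors}

Let $V_t$ be the space of finite sums of real functions of $X$, each depending on
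at most $t$ symbols. We call its elements \textit{polynomials of degree at most
$t$}. The space contains the constants, and a product of $f$ of its elements lies
in $V_{ft}$. On $s$ fixed coordinates, the polynomials of degree at most $\mu s$
form a space whose dimension is the left side of \eqref{eq:ball}.

\begin{defn}
A \textit{detector} is a family $u=(u_a)_{a\in\calX^n}$ of elements of $V_t$.
Write $\|u\|^2=\sum_au_a^2$, which is again a function of $X$. For $0<\theta<1$,
we say that $u$ \textit{$\theta$-detects} $\bX_k$ at a source sequence if, at that
sequence,
\[
 u_{\bX_k}^2\geq\theta\|u\|^2>0.
\]
\end{defn}

A detector may use symbols at any distance from the block, with arbitrary
coefficients. Even so, detected blocks carry little entropy.

\begin{prop}
\label{prop:count}
Let $t\leq\mu n$ and $\mu\leq1-1/q$. Let $A$ be a finite-valued measurable
function of $X$ whose value determines
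\begin{itemize}
\item a set $F\subseteq\{1,\dots,N\}$,
\item the block $\bX_k$, for each $k\leq N$ outside $F$, and
\item for each $k\in F$, a detector that $\theta$-detects $\bX_k$ at $X$.
\end{itemize}
Then
\[
 Nnh\leq H(A)+\EE|F|\Big(nH_q(\mu)\log q+\log\frac1\theta\Big).
\]
\end{prop}

\begin{proof}
Finitely many detectors occur, so they all depend only on $X_1,\dots,X_w$ for some
$w$. For $0\leq i<M$, let $A^{(i)}$ be $A$ evaluated on the source shifted by
$iNn$ symbols. Let $C$ consist of these $M$ variables and the $w$ symbols that
follow position $MNn$.

Condition on a value of $C$. It flags some number $f$ of the first $MN$ blocks and
supplies a detector $u^{(b)}$ for the $b$th flagged block. It also fixes all the
symbols up to position $MNn+w$ outside the flagged blocks. Substitute these
symbols into the detectors. They become polynomials of degree at most $t$ in the
content $z\in(\calX^n)^f$ of the flagged blocks. Define the square matrix
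\[
 K(z,z')=\prod_{b=1}^f u^{(b)}_{z'_b}(z),\qquad z,z'\in(\calX^n)^f.
\]
Each column has degree at most $ft$ in $fn$ symbols. By \eqref{eq:ball}, the rank
of $K$ is at most $q^{fnH_q(\mu)}$.

If $z$ has positive conditional probability, multiplying the detection
inequalities gives
\[
 K(z,z)^2\geq\theta^f\sum_{z'}K(z,z')^2>0.
\]
Let $\Pi$ be the orthogonal projection onto the row space of $K$, and let $e_z$ be
the standard basis vector. Projecting $e_z$ onto row $z$ alone shows that
$\|\Pi e_z\|^2\geq\theta^f$. The sum of $\|\Pi e_z\|^2$ over all $z$ is the rank
of $K$. So at most $\theta^{-f}q^{fnH_q(\mu)}$ values of $z$ have positive
conditional probability.

By stationarity, $\EE f=M\,\EE|F|$ and $H(C)\leq MH(A)+w\log q$. Therefore
\begin{align*}
 MNnh&\leq H(X_1,\dots,X_{MNn})\\
 &\leq MH(A)+w\log q\\
 &\quad+M\,\EE|F|\Big(nH_q(\mu)\log q+\log\frac1\theta\Big).
\end{align*}
Divide by $M$ and let $M\to\infty$.
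\end{proof}

As a first consequence, a randomized bit can be replaced by a deterministic one
without changing its correlations with polynomials.

\begin{prop}
\label{prop:pure}
Suppose that $h>0$. For every $t$, every event $C$ and every measurable
$W:C\to[-1,1]$, there is a measurable $W^*:C\to\{\pm1\}$ with
$\int_C(W^*-W)p\,dP=0$ for all $p\in V_t$.
\end{prop}

\begin{proof}
We first show that $V_t$ is not dense in $L^1(E)$ when $P(E)>0$. Suppose that it
is. For any $m$, put $B=(X_1,\dots,X_m)$ and choose $u_a\in V_t$, $a\in\calX^m$,
with
\[
 \int_E\sum_a\big|u_a-\one\{B=a\}\big|\,dP\leq P(E)/8.
\]
The integrand is at most $1/4$ on a set $E'\subseteq E$ with $P(E')\geq P(E)/2$.
On this set, $u$ $\frac12$-detects $B$. Let $A$ be a special symbol on $E'$ and
equal to $B$ elsewhere. By \eqref{eq:aep},
\[
 H(A)\leq(1-P(E)/2)mh+o(m).
\]
Apply Proposition \ref{prop:count} with block length $m$, $N=1$ and $\mu=t/m$.
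Letting $m\to\infty$ gives $h\leq(1-P(E)/2)h$, which is false.

Now consider the functions $W':C\to[-1,1]$ that have the same integrals against
$V_t$ as $W$. They form a nonempty, convex, weak-$*$ compact subset of
$L^\infty(C)$. By the Krein--Milman theorem it has an extreme point $W^*$. Suppose
that $|W^*|\leq1-\delta$ on a set $E$ of positive probability, for some
$\delta>0$. By the previous paragraph and the Hahn--Banach theorem, there is a
nonzero $\zeta$ supported on $E$, bounded by $\delta$ and orthogonal to $V_t$.
Then $W^*\pm\zeta$ both belong to the set, contradicting extremality. So $|W^*|=1$
almost everywhere.
\end{proof}

\subsection{Publishing one bit}

A bit with conditional mean $W$ given $X$ is uniform and independent of any $t$
symbols exactly when $W$ is orthogonal to $V_t$. The next proposition finds such a
bit that agrees with a random hash of the block, except where the block is
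detected.

\begin{prop}
\label{prop:bit}
Let $Q$ be $P$ conditioned on an event of positive probability. Let $B=\bX_k$ and
$0<\theta<1$. There is a partition of the sample space into events
$G_1,\dots,G_s,E$, with $s\leq1/\theta$, that has the following properties.
\begin{enumerate}
\item For each $i$, some detector $\theta$-detects $B$ everywhere on $G_i$.
\item For each $\sigma:\calX^n\to\{\pm1\}$ there is a function $W_\sigma$ with
values in $[-1,1]$ such that $\int W_\sigma p\,dQ=0$ for all $p\in V_t$. For
uniformly random $\sigma$,
\[
 \EE_\sigma\int_E\big(1-\sigma(B)W_\sigma\big)\,dQ\leq12\,\theta^{1/4}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
\textit{Step 1: the partition.} As long as some detector $\theta$-detects $B$ on a
part of the remaining space of $Q$-measure at least $\theta$, remove that part.
This stops after $s\leq1/\theta$ removals and leaves a set $E$. If $Q(E)=0$, take
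$W_\sigma=0$. Assume from now on that $Q(E)>0$.

Every detector $u$ and every weight $0\leq\omega\leq1$ satisfy
\begin{equation}
\label{eq:hard}
 \int_E\omega\,(2u_B-\|u\|^2)\,dQ\leq2\theta.
\end{equation}
Indeed, $2u_B-\|u\|^2\leq u_B^2/\|u\|^2\leq1$ wherever $u\neq0$. The part of $E$
on which $u$ detects $B$ has measure less than $\theta$. On the rest of $E$, the
integrand is at most $\theta$.

\textit{Step 2: a convex program.} Fix $m$ and put $\lambda=\theta^{-1/4}$. Let
$V_{t,m}$ consist of the elements of $V_t$ that depend only on $X_1,\dots,X_m$.
For $\gamma\in\mathbb R^{\calX^n}$, let $p_\gamma\in V_{t,m}$ minimize
\[
 \int_E\ln\cosh(\lambda\gamma_B-p)\,dQ.
\]
Here $p$ is written in a fixed basis of $V_{t,m}$ modulo functions that vanish
$Q$-almost everywhere on $E$. In these coordinates the objective is smooth and
coercive, with positive definite Hessian. So $p_\gamma$ is unique and smooth in
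$\gamma$, and $p_{-\gamma}=-p_\gamma$. On $E$, put
\[
 W=\tanh(\lambda\gamma_B-p_\gamma),\qquad\omega=1-W^2,
\]
and put $W=0$ outside $E$. The optimality condition is
\begin{equation}
\label{eq:orth}
 \int Wp\,dQ=0\qquad(p\in V_{t,m}).
\end{equation}

Write $\partial_a=\partial/\partial\gamma_a$. For each $\gamma$, the functions
$u_a=\lambda^{-1}\partial_ap_\gamma$ form a detector, and on $E$
\begin{equation}
\label{eq:grad}
 \partial_aW=\lambda\omega\big(\one\{B=a\}-u_a\big).
\end{equation}
Differentiate \eqref{eq:orth} with respect to $\gamma_a$, then substitute $p=u_a$
and sum over $a$. This gives the equality below, and \eqref{eq:hard} then gives
the inequality:
\begin{equation}
\label{eq:trace}
 \int_E\omega\,u_B\,dQ=\int_E\omega\|u\|^2\,dQ\leq2\theta.
\end{equation}

\textit{Step 3: Gaussian averaging.} Let $\gamma$ be a standard Gaussian vector,
and write $\langle\cdot\rangle=\EE_\gamma\int_E(\cdot)\,dQ$. We use two standard
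facts \cite{stein,blm}. If $\Phi(\gamma)$ is smooth and bounded and has a square
integrable gradient, then
\[
 \EE[\gamma_a\Phi]=\EE[\partial_a\Phi],\qquad
 \operatorname{Var}\Phi\leq\EE\|\nabla\Phi\|^2.
\]
By \eqref{eq:grad} and \eqref{eq:trace}, they apply to $W$ at almost every point
of $E$.

The first fact, with $a=B$, gives
$\lambda\langle\omega(1-u_B)\rangle=\langle\gamma_BW\rangle\leq1$. Hence $W$ is
usually close to $\pm1$:
\begin{equation}
\label{eq:one}
 \langle\omega\rangle\leq1/\lambda+2\theta.
\end{equation}

At a fixed point of $E$, let $\overline W(v)$ be the mean of $W$ over the other
coordinates of $\gamma$ when $\gamma_B=v$. Applying the second fact in those
coordinates shows that $W$ depends mainly on $\gamma_B$:
\begin{equation}
\label{eq:two}
 \big\langle(W-\overline W(\gamma_B))^2\big\rangle
 \leq\lambda^2\langle\omega^2\|u\|^2\rangle\leq2\lambda^2\theta.
\end{equation}

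It remains to control the sign. Since $W$ is odd in $\gamma$, we have
$\overline W(0)=0$. Put
\[
 e(v)=\lambda\,\EE_\gamma\big[\omega|u_B|\bigm|\gamma_B=v\big].
\]
By \eqref{eq:grad}, $\partial_BW\geq-\lambda\omega|u_B|$. Integrating from $0$ to
$v$ and using Fubini's theorem gives
\[
 \big(\sgn(v)\overline W(v)\big)^-\leq\Big|\int_0^ve(v')\,dv'\Big|,
\]
where $x^-=\max(-x,0)$. The Gaussian tail beyond $|v'|$ is at most
$\frac12\exp(-v'^2/2)$, which is less than twice the Gaussian density at $v'$.
Averaging over $v$, and then using Cauchy--Schwarz and \eqref{eq:trace}, we obtain
\begin{equation}
\label{eq:three}
 \big\langle(\sgn(\gamma_B)\overline W(\gamma_B))^-\big\rangle
 \leq2\lambda\langle\omega|u_B|\rangle\leq2\lambda\sqrt{2\theta}.
\end{equation}

Let $\sigma(a)=\sgn\gamma_a$, which is a uniformly random sign function. On $E$,
\begin{align*}
 1-\sigma(B)W&=1-|W|+2(\sigma(B)W)^-\\
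 &\leq\omega+2|W-\overline W|+2(\sigma(B)\overline W)^-.
\end{align*}
By \eqref{eq:one}--\eqref{eq:three},
\[
 \langle1-\sigma(B)W\rangle\leq\frac1\lambda+2\theta+6\lambda\sqrt{2\theta}
 \leq12\,\theta^{1/4}.
\]

\textit{Step 4: all constraints.} Let $W_{\sigma,m}$ be the mean of $W$ over
$\gamma$ conditioned on its signs $\sigma$. These functions satisfy the second
property with $V_{t,m}$ in place of $V_t$. There are finitely many $\sigma$, so
they all converge weak-$*$ in $L^\infty(Q)$ along one subsequence $m\to\infty$.
The set $E$ does not depend on $m$, and $V_t=\bigcup_mV_{t,m}$. The limits
therefore have the required properties.
\end{proof}

\subsection{A construction for the whole stream}

Fix $\mu$ and $L$ as in Theorem \ref{thm:main}, and set
\begin{gather*}
 R=h-L\log q,\qquad r=\lceil nR\rceil,\\
 t=\lfloor\mu n\rfloor,\qquad\theta=n^{-8}.
\end{gather*}

\begin{scheme}
\label{scheme:code}
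\textit{Encoding}: Define the bits $Y_{k,j}$, for $k\geq1$ and $1\leq j\leq r$, in
lexicographic order. Step $(k,j)$ is as follows.
\begin{enumerate}
\item For each value $y$ of the earlier bits that has positive probability, let
$C_y$ be the event on which it occurs. Apply Proposition \ref{prop:bit} to
$Q=P(\,\cdot\mid C_y)$ and $B=\bX_k$. Denote the results by $G_i^y$, $E^y$ and
$W_\sigma^y$. Put $E_{k,j}=\bigcup_y(C_y\cap E^y)$.
\item By averaging over $y$, choose one function $\sigma=\sigma_{k,j}$, the same
for all $y$, such that
\[
 \sum_y\int_{C_y\cap E^y}\big(1-\sigma(\bX_k)W_\sigma^y\big)\,dP\leq\frac{12}{n^2}.
\]
\item Split each $C_y$ into four cells according to $\sigma(\bX_k)$ and membership
in $E^y$. On each cell, let $Y_{k,j}$ be the function that Proposition
\ref{prop:pure} produces from $W_\sigma^y$.
\end{enumerate}
The $k$th codeword is $Y_k=(Y_{k,1},\dots,Y_{k,r})$.

\textit{Decoding}: Write $\sigma_k=(\sigma_{k,1},\dots,\sigma_{k,r})$ and
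$\ell=\lceil n2^{-r}|\calT_n|\rceil$. Given $Y_k$, output
\[
 \{a\in\calT_n:\sigma_k(a)=Y_k\}
\]
if this set has at most $\ell$ elements, and the empty list otherwise.
\end{scheme}

By \eqref{eq:aep}, $\frac1n\log_q\ell\to L$. So the rate and list size are those
of Theorem \ref{thm:main}.

\section{Security and error analysis}
\label{sec:analysis}

\subsection{Symbol secrecy}

\begin{prop}
\label{prop:secrecy}
In Scheme \ref{scheme:code}, the bits of $Y$ are independent and uniform, and the
code hides $t$ symbols.
\end{prop}

\begin{proof}
At each step, for every $y$ and every $p\in V_t$,
\[
 \int_{C_y}Y_{k,j}\,p\,dP=\int_{C_y}W_\sigma^y\,p\,dP=0.
\]
Take $p=\one\{X^{(\calJ)}=a\}$ with $|\calJ|\leq t$. The new bit splits the event
$C_y\cap\{X^{(\calJ)}=a\}$ into two parts of equal probability. By induction, each
pattern of the first $i$ bits occurs together with $X^{(\calJ)}=a$ with
probability $2^{-i}\Pr[X^{(\calJ)}=a]$. These probabilities determine the joint
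law of $Y$ and $X^{(\calJ)}$.
\end{proof}

\subsection{Decoding error}

Secrecy holds whether or not a block is detected. Decoding requires detection to
be rare, although the detectors may depend on all the earlier codewords. The point
of the next proof is that these codewords cost little to describe. A block that is
not detected almost always determines its own codeword.

\begin{prop}
\label{prop:error}
The error of Scheme \ref{scheme:code} tends to $0$ as $n\to\infty$.
\end{prop}

\begin{proof}
The space $V_t$ contains the constants, so the third step of the encoder preserves
the mean on each cell. The second step therefore gives
\begin{equation}
\label{eq:biterror}
 \Pr\big[X\in E_{k,j},\ Y_{k,j}\neq\sigma_{k,j}(\bX_k)\big]\leq6n^{-2}.
\end{equation}
Call block $k$
\begin{itemize}
\item \textit{flagged} if $X\notin E_{k,j}$ for some $j$,
\item \textit{regular} if it is not flagged, $\bX_k\in\calT_n$ and
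$Y_k=\sigma_k(\bX_k)$, and
\item \textit{irregular} otherwise.
\end{itemize}
By \eqref{eq:aep} and \eqref{eq:biterror}, each block is irregular with
probability at most
\[
 \beta_n=\Pr[\bX_1\notin\calT_n]+6rn^{-2}=o(1).
\]

Fix $N$, and let $\varphi$ be the expected fraction of flagged blocks among the
first $N$. Define $A$ by recording, for each $k\leq N$, the status of block $k$
and the following data.
\begin{itemize}
\item For a regular block, record $\bX_k\in\calT_n$.
\item For an irregular block, record $\bX_k$ and $Y_k$.
\item For a flagged block, record $Y_k$, the first $j$ with $X\notin E_{k,j}$, and
the index $i$ of the set $G_i^y$ that contains $X$ at that step.
\end{itemize}
In all three cases the record determines $Y_k$. So $A$ determines the history $y$
at every step, and hence a detector for each flagged block. It also determines the
unflagged blocks. Thus $A$ satisfies the hypotheses of Proposition
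\ref{prop:count}. Bounding the entropy of each record separately,
\begin{align*}
 \frac{H(A)}N\leq{}&\log3+(1-\varphi)\log|\calT_n|\\
 &+\beta_n(n\log q+r)+\varphi\Big(r+\log\frac r\theta\Big).
\end{align*}
Insert this in Proposition \ref{prop:count} and divide by $Nn$. We obtain
\[
 h\leq(1-\varphi)h+\varphi\big(R+H_q(\mu)\log q\big)+o(1),
\]
where the $o(1)$ term does not depend on $N$. Since $R=h-L\log q$, this says that
\[
 \varphi\,\big(L-H_q(\mu)\big)\log q\leq o(1).
\]
As $L>H_q(\mu)$, we conclude that $\varphi\to0$ uniformly in $N$.

A regular block belongs to its list unless the list was discarded for being too
large. The $2^r$ candidate lists partition $\calT_n$, and $Y_k$ is uniform. By
Markov's inequality, the list is discarded with probability at most $1/n$. The
average error over the first $N$ blocks is therefore at most
$\varphi+\beta_n+1/n$.
\end{proof}

Propositions \ref{prop:secrecy} and \ref{prop:error} complete the proof of Theorem
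\ref{thm:main}.

\section{Secrets that meet many blocks}
\label{sec:every}

For a memoryless source, encoding the blocks separately hides a fraction of every
block simultaneously. For general sources, even one symbol per block is too much
to ask.

\begin{prop}
\label{prop:every}
There is a stationary ergodic source with $q=8$ and $h\geq1$ that has the
following property for every $n$. Let $Y$ be independent of $X^{(\calJ)}$ for every
finite $\calJ$ with at most one index in each block. Then any lists $g_k(Y)$ of
size at most $\ell$ satisfy
\[
 \limsup_{k\to\infty}\Pr[\bX_k\in g_k(Y)]
 \leq\max_{|S|\leq\ell}\Pr[\bX_1\in S].
\]
\end{prop}

\begin{proof}
Index the source by $\mathbb Z$. Let $\xi_i$ be independent uniform signs, and let
$U$ be an independent uniform $2$-adic integer. Let $v_i$ be the $2$-adic
valuation of $U+i$, which is almost surely finite. Choose positive odd integers
$D_0,D_1,\dots$ with $D_{j+1}>2^{j+3}D_j$. Put
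\[
 \zeta_i=\prod_{c=1}^{2^{j+1}}\xi_{i+cD_j}\quad\text{where }j=v_i,
\]
and let $X_i=(\xi_i,\zeta_i,v_i\bmod2)$. This process is a factor of the product
of an ergodic rotation and an i.i.d.\ process, so it is stationary and ergodic. It
contains $\xi$, so $h\geq1$.

The indices with $v_i=j$ form one residue class modulo $2^{j+1}$. Since $D_j$ is
odd, each $\xi_s$ occurs in exactly one product of level $j$. Hence $\xi_s$ is
determined by $U\bmod2^{j+1}$ and the symbols with indices in
\[
 \calJ(s,j)=\{s+cD_j:0<|c|\leq2^{j+1}\}.
\]

Next, $U\bmod2^b$ is determined by the symbols along any arithmetic progression
with odd step and $2^{b+2}$ terms. To see this, suppose that $U\bmod2^j$ is known,
with $j<b$. The terms with $v_i\geq j$ fall into two known classes modulo
$2^{j+1}$. The parity of $v_i$ is constant on the class with $v_i=j$ and takes
both values on the other. This reveals $U\bmod2^{j+1}$.

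Fix $\delta>0$. Outside an event of probability $\delta$, the block $\bX_1$ is a
function of finitely many digits of $U$ and finitely many $\xi_s$. Assign distinct
large levels $j$ to these $s$, and take the union of the sets $\calJ(s,j)$. Add a
distant, sufficiently long progression with odd step greater than $n$. The
resulting finite set $\calJ$ has gaps of at least $n$, and some function of
$X^{(\calJ)}$ equals $\bX_1$ with probability at least $1-\delta$.

For large $k$, the set $\calJ+(k-1)n$ consists of positive integers and meets each
block at most once. By stationarity it yields an estimate $\widehat\bX_k$ that is
independent of $Y$ and equals $\bX_k$ with probability at least $1-\delta$. Hence
\begin{align*}
 \Pr[\bX_k\in g_k(Y)]&\leq\delta+\max_{|S|\leq\ell}\Pr[\widehat\bX_k\in S]\\
 &\leq2\delta+\max_{|S|\leq\ell}\Pr[\bX_1\in S].\qedhere
\end{align*}
\end{proof}

For this source, codewords with the stronger secrecy property are eventually of no
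use to Bob. In particular, the error tends to $1$ whenever $L<h/\log q$.

\section{Applications and practical considerations}
\label{sec:applications}

\subsection{Pre-caching with random access}

Scheme \ref{scheme:code} can replace the syndrome in the two-phase cipher of
\cite{lists}.

\begin{scheme}
\label{scheme:cipher}
Alice and Bob share independent keys $K_k$, uniform on $\{0,\dots,\ell\}$ and
independent of $X$.

\textit{Phase I}: Alice sends the codewords $Y_k$.

\textit{Phase II}: Let $I_k$ be the position of $\bX_k$ in $g_k(Y_k)$, or $0$ if
it is absent. Alice sends $I_k+K_k$ modulo $\ell+1$.
\end{scheme}

The messages of Phase II are independent, uniform and jointly independent of $X$.
Under the hypotheses of Theorem \ref{thm:main}, the complete transcript is
therefore independent of any $\lfloor\mu n\rfloor$ source symbols. The key rate is
$L\log q+o(1)$, and the total communication rate is $h+o(1)$. Bob decrypts a block
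from its two messages and its key alone. He fails with vanishing average
probability, and he always knows when he has failed.

\subsection{Adjustable level of secrecy}

Suppose that $h>0$ and that a fixed number $t$ of symbols must be hidden. We may
take $\mu$ and $L$ as small as we like, and then take $n\geq t/\mu$ sufficiently
large. So every positive key rate suffices for perfect secrecy of any $t$ symbols
of the stream.

\subsection{Files of finite length}

If Alice has only $N$ blocks, she draws a continuation from the conditional law of
the source, applies Scheme \ref{scheme:code} and sends the first $N$ codewords.
This defines a randomized encoder with finite input and output alphabets. It has
the same secrecy and error guarantees, and the required block length does not
depend on $N$. We give no efficient procedure for computing this encoder.

\section{Conclusions}
\label{sec:conc}

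For every finite-alphabet stationary ergodic source with known law, correlation
between list-source codewords can be removed exactly. At the optimal rate and any
list exponent between $H_q(\mu)$ and $h/\log q$, the whole codeword sequence can
be made independent of any $\mu n$ source symbols, with blockwise decoding and
vanishing average error. In general this requires an unbounded encoding window and
a bound on the total number of hidden symbols.

We have not determined the smallest achievable list exponent. Even for uniform
bits, that question is tied to the open problem of the minimal size of orthogonal
arrays. We also leave open whether the encoder can be made invariant under shifts
of the blocks, and for which sources it can be made efficient.

\end{document}
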